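# FIXED CHOICE LISTS FOR A CLASS OF INTEGER PROGRAMMING PROBLEMS WITH UNKNOWN REQUIREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the largest column sum of a 0-1 matrix with prescribed row sums and forbidden cells, when the row sums are not known in advance. Each of the $m$ rows orders its admissible columns once, and later takes the required number from the top of its list. If the possible vectors of row sums form a known increasing chain, suitable lists give at most $e$ times the optimum plus an absolute constant, and the factor $e$ is best possible. If the rows fall into $d\ge2$ groups, each following its own known chain, the best worst-case factor has order exactly $\sqrt{d\log d}$. If the row sums are arbitrary, then for each $t$ there are lists giving at most $\sqrt{2mt}+1$ whenever the optimum is at most $t$. The constant $\sqrt2$ is asymptotically exact as $t\to\infty$ with $m\ge 2t$.

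Key words: Integer programming problem, semi-assignment, nested solutions, rounding, equilibrium prices.
AMS Mathematics Subject Classification: Primary 90C27; Secondary 90C10, 90B80.

## 1 INTRODUCTION

Let $A=(a_{ij})$ be an $m\times n$ matrix of zeros and ones, and put $A_i=\{j: a_{ij}=1\}$, $a_i=|A_i|$. An integer vector $p$ with $0\le p_i\le a_i$ for all $i$ will be called a *requirement vector*. It defines the problem

$$(P)\qquad \max_{1\le j\le n}\sum_{i=1}^m x_{ij}\to\min \tag{1}$$

subject to

$$\sum_{j=1}^n x_{ij}=p_i,\qquad 0\le x_{ij}\le a_{ij},\qquad x_{ij}\text{ integer},\qquad\text{for all } i,j. \tag{2}$$

We write $t^*(p)$ for the optimal value.

Dung [4] solves (P) by filling the admissible cells of each row from left to right and then correcting the result along alternating sequences of cells. We ask how good the first step can be on its own, if each row may have its own order but the orders must be chosen before $p$ is known.

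A *list system* $L$ consists of a linear order on each set $A_i$. Let $r_{ij}\in\{1,\dots,a_i\}$ be the position of $j$ in list $i$. The solution $x^L(p)$ has ones in the cells with $j\in A_i$ and $r_{ij}\le p_i$, and $t^L(p)$ denotes its value (1). We want a single $L$ for which $t^L(p)$ is close to $t^*(p)$ on a whole family of vectors $p$.

In the interpretation given in [4], rows are students, columns are subjects, and student $i$ must take $p_i$ subjects from $A_i$. A list system is then a rule under which nobody drops a subject when a requirement is raised, and nobody is affected by the requirements of others.

Requirements are usually set for a whole year or faculty at once. Let the rows be partitioned into groups $G_1,\dots,G_d$. For each $c$ let $F_c$ be a *chain* of requirement vectors on $G_c$, that is, a nonempty set totally ordered by the componentwise order. We call $F=F_1\times\dots\times F_d$ a *$d$-parameter family*. It is *uniform* if every $F_c$ consists of the constant vectors $(k,\dots,k)$, $1\le k\le K$, for some $K\le\min_i a_i$. The lists may depend on $A$ and $F$.

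The closest earlier result is due to Konrad and Rosén [10, Lemma 5]. In our terms, they choose the first entries of the lists so that $t^L(p)<\sqrt{m\,t^*(p)}+1$ for all 0-1 requirement vectors. Splitting rows into rows of requirement one does not reduce our question to theirs, since it increases $m$ and may give a student the same subject twice.

For $d=1$ the question is one of incremental or prefix optimization [3], [6], [12]. The bidding method of [3] and [12] yields lists with factor $4$, and random lists with factor $e$ in expectation. For the bidding problem itself both numbers are optimal [3]. The number $e$ also governs on-line load balancing with nested admissible sets [1]. Square-root bounds, with logarithmic gaps between the upper and lower estimates, were obtained for single-sink oblivious routing in [5] and for universal weighted set cover in [7]. To our knowledge, list systems for (P) have not been studied.

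We shall prove the following.

1. Every one-parameter family has a list system with $t^L(p)\le e\,t^*(p)+C_0$ on the family, where $C_0$ is an absolute constant. Thus, up to the additive term, fixed lists attain the factor for which bidding needs randomization. No smaller factor is possible, even for uniform families.
2. For $d\ge2$, every $d$-parameter family has a list system with $t^L(p)\le 20\sqrt{d\log_2 d}\;t^*(p)$ on the family, whatever $m$ and $n$ are. The number $20$ cannot be replaced by $1/40$, even for uniform families. In particular the logarithm is necessary.
3. For every $t\ge1$ there is a list system with $t^L(p)\le\sqrt{2mt}+1$ for all requirement vectors with $t^*(p)\le t$. The constant $\sqrt2$ is asymptotically exact as $t\to\infty$ with $m\ge2t$, so the constant $1$ of [10] does not extend beyond 0-1 requirements. There is also a single list system with $t^L(p)\le5\sqrt{m\,t^*(p)}$ for all $p$.

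## 2 PRELIMINARY RESULTS

The function $t^*$ is nondecreasing and at most $m$. By the integrality theorem for flows, if a real matrix $x$ with $0\le x\le A$ has row sums $p$ and column sums at most $\tau$, then

$$t^*(p)\le\lceil\tau\rceil. \tag{3}$$

Let $Y^0,Y^1,\dots$ be 0-1 matrices with $Y^r\le A$. The list system *generated* by this sequence orders $A_i$ by the first index $r$ with $Y^r_{ij}=1$. Columns that never appear come last, and ties are broken from left to right.

For a given $p$, a matrix *covers* row $i$ if it has at least $p_i$ ones in that row. It covers a group if it covers all rows of the group. For the generated system $L$ we have

$$x^L_{ij}(p)\le Y^0_{ij}+\dots+Y^r_{ij}\ \text{ for all } j,\quad\text{whenever } Y^r \text{ covers row } i. \tag{4}$$

Our first proposition replaces random lists by fixed ones. It uses the method of Beck and Fiala [2]. The row sums have to be kept exactly, and the error at level $l$ must not depend on the number of levels.

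**Proposition 1.** *Let $q^1\le\dots\le q^N$ be requirement vectors and let $\Lambda$ be a random list system. There is a list system $L$ such that*

$$\sum_i x^L_{ij}(q^l)\le \mathbb E\sum_i x^\Lambda_{ij}(q^l)+4l^3\qquad\text{for all } j,l.$$

*Proof.* Put $q^0=0$. By appending one more vector we may assume $q^N=(a_1,\dots,a_m)$. For $j\in A_i$, let $u^l_{ij}$ be the probability that the position of $j$ in list $i$ of $\Lambda$ lies in $(q_i^{l-1},q_i^l]$. Then

$$u^l_{ij}\ge0,\qquad\sum_l u^l_{ij}=1,\qquad \sum_j u^l_{ij}=q^l_i-q^{l-1}_i. \tag{5}$$

We change $u$ repeatedly, keeping (5). Call a variable *floating* if it lies strictly between 0 and 1. Call a pair $(j,l)$ *heavy* if $u^l_{ij}$ is floating for more than $2l(l+1)$ rows $i$. Suppose that some variable is floating.

For each row $i$, form the bipartite graph that joins column $j$ to level $l$ when $u^l_{ij}$ is floating, and delete its isolated vertices. All degrees are at least 2, since the right-hand sides in (5) are integers. Consider the linear space of changes of the floating variables that preserve the equations (5), and let $D$ be its dimension. A connected component with $E$ edges and $V$ vertices contributes $E-V+1$ to $D$. If it has a vertex of degree $\delta$, then $2E\ge\delta+2(V-1)$, so it contributes at least $\delta/2$.

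It follows that $D>0$ and that each level has at most $2D$ floating variables. Hence the number of heavy pairs is at most

$$\sum_{l=1}^N\frac{2D}{2l(l+1)}<D.$$

So some nonzero change also preserves $\sum_i u^l_{ij}$ for every heavy pair. We move in that direction until a floating variable reaches 0 or 1.

After finitely many moves, $u$ is a 0-1 solution of (5). The sum belonging to $(j,l)$ is constant while the pair is heavy, and afterwards at most $2l(l+1)$ of its terms can change. It therefore grows by at most $2l(l+1)$ in all. Order each $A_i$ by the level $l$ with $u^l_{ij}=1$. Then $x^L(q^l)=u^1+\dots+u^l$, and the error at level $l$ is at most

$$\sum_{r\le l}2r(r+1)=\tfrac23\,l(l+1)(l+2)\le4l^3.\qquad\square$$

We need a second rounding result, whose proof follows the forest argument of Lenstra, Shmoys and Tardos [11]. A *block* is a set $B$ of columns together with a multiset of $|B|$ numbers from $[0,1]$. An *arrangement* of the block is a vector of $\mathbb R^n$ that carries these numbers on $B$, in some order, and is zero elsewhere. The convex hull of the arrangements is the *permutahedron* of the block.

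**Proposition 2.** *Let finitely many blocks be given, and let $f^h$ be a point of the permutahedron of block $h$. There are arrangements $v^h$ such that $\sum_h v^h_j\le\sum_h f^h_j+1$ for every column $j$.*

*Proof.* The families $(f^h)$ of points of these permutahedra with the given sum form a polytope. We may assume that our family is one of its vertices.

Each $f^h$ lies in the relative interior of a face of its permutahedron. Such a face is a product of permutahedra, obtained by splitting the columns and the numbers of the block into parts. Replace each block by these parts, and split a part further into single columns if all its numbers are equal. It suffices to arrange the new blocks.

Now each block $B$ has a permutahedron of dimension $|B|-1$, and its point lies in the relative interior. A small amount can therefore be transferred, in either direction, between any two of its coordinates. If the incidence graph of blocks and columns had a cycle, we could make such transfers around it in both directions without changing the sum. This is impossible at a vertex, so the graph is a forest.

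Root every tree at a column. In each block give the smallest number to the parent column, and distribute the others arbitrarily. A column gains nothing from its child blocks, and it gains at most 1 from its parent block. □

Let $F$ now be a $d$-parameter family. The *requests* of group $c$ are the pairs $(i,r)$ with $i\in G_c$ and $1\le r\le a_i$. Since $F_c$ is a chain, we can order them so that $(i,r)$ precedes $(i,r+1)$ and so that $\{(i,r):r\le q_i\}$ is an initial segment for every $q\in F_c$. Fix such an order in each group.

A *price vector* is a point $\pi$ of the simplex $\Delta=\{\pi\ge0:\sum_j\pi_j=1\}$. Let $\pi_{ir}$ be the $r$-th smallest of the prices $\pi_j$, $j\in A_i$. Let $\sigma_{ir}$ be the sum of $\pi_{i'r'}$ over the requests $(i',r')$ of the same group up to and including $(i,r)$. The *expense* of group $c$ is

$$E_c(p)=\sum_{i\in G_c}\ \sum_{r\le p_i}\pi_{ir}.$$

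For every $p\in F$,

$$\sigma_{ir}\le E_c(p)\quad(i\in G_c,\ r\le p_i),\qquad\qquad\sum_c E_c(p)\le t^*(p). \tag{6}$$

The first inequality comes from the order of the requests. For the second, an optimal solution $x$ gives $\sum_cE_c(p)\le\sum_{i,j}\pi_jx_{ij}\le t^*(p)$.

**Proposition 3.** *Let $g:[0,\infty)\to[0,1]$ be continuous, nonincreasing and integrable. There are a price vector and a list system such that*

$$\sum_{i:\,j\in A_i} g(\sigma_{i,r_{ij}})\le d\int_0^\infty g(z)\,dz+1\qquad\text{for every column } j. \tag{7}$$

*Proof.* Let $f(L,\pi)\in[0,m]^n$ be the vector of left-hand sides of (7). For fixed $L$ it is continuous in $\pi$. Call $L$ *sorted* for $\pi$ if the prices are nondecreasing along every list. In that case

$$\langle\pi,f(L,\pi)\rangle=\sum_{i,r}\pi_{ir}\,g(\sigma_{ir})\le d\int_0^\infty g(z)\,dz, \tag{8}$$

because the requests of each group contribute a lower Riemann sum of $g$.

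Let $\Phi(\pi)$ be the convex hull of the vectors $f(L,\pi)$ with $L$ sorted for $\pi$. There are finitely many list systems, and each is sorted for a closed set of price vectors. Hence $\Phi$ has a closed graph. The correspondence

$$(\pi,f)\mapsto\Big(\operatorname*{argmax}_{\pi'\in\Delta}\langle\pi',f\rangle\Big)\times\Phi(\pi)$$

on the compact convex set $\Delta\times[0,m]^n$ thus has a closed graph and nonempty convex values. By Kakutani's theorem [9] it has a fixed point $(\pi,f)$. By (8),

$$\max_jf_j=\langle\pi,f\rangle\le d\int_0^\infty g(z)\,dz.$$

Split each $A_i$ into classes of equal price. The sorted systems are those which place every class, in any order, on a certain fixed interval of positions. Make the class a block by giving it the numbers $g(\sigma_{ir})$ for $r$ in this interval. Since $f\in\Phi(\pi)$, it is a sum of points of the permutahedra of these blocks. The arrangements supplied by Proposition 2 define a list system satisfying (7). □

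The next statement, with 32 in place of 2, can also be deduced from the theorem of Jiang, Munagala and Wang [8] on approximately stable committees.

**Proposition 4.** *For every integer $T\ge1$ there is a 0-1 matrix $H(T)\le A$ with column sums at most $T$ which, for every $p\in F$, covers all but at most $2d\,t^*(p)/T$ groups.*

*Proof.* Put $\lambda=T/(2d)$. Apply Proposition 3 to the function $g$ that equals 1 on $[0,\lambda]$, falls linearly to 0 at $2\lambda$, and is zero afterwards. Let $H(T)$ have ones in the admissible cells with $\sigma_{i,r_{ij}}\le\lambda$. Its column sums are integers, and by (7) they are at most $3T/4+1<T+1$. By (6), every group with $E_c(p)\le\lambda$ is covered, and there are at most $t^*(p)/\lambda$ other groups. □

## 3 THE CONSTRUCTION OF LISTS FOR (P)

We begin with a one-parameter family $F$. Randomized bidding [3] would use the thresholds $e^{\theta+r}$. We subtract a term of lower order from them, and this creates the slack that pays for the rounding.

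**Ordering Procedure for One Parameter**

*Step 0:* For real $T\ge0$, let $q(T)$ be the largest member of $F\cup\{0\}$ with $t^*(q(T))\le T$, and let $X(T)$ be a fixed optimal solution for that member. Put

$$M=150,\qquad \beta(v)=M^4\big(e^v-e^{3v/4}\big)\quad(v\ge0).$$

The function $\beta$ increases continuously from 0 to infinity.

*Step 1: Random lists.* Choose $\theta$ uniformly in $[0,1)$. Let $\Lambda$ be the list system generated by $X(\beta(\theta)),X(\beta(\theta+1)),X(\beta(\theta+2)),\dots$

*Step 2: Rounding.* Take $N$ with $N^4\ge m$. Let $L$ be the system obtained from $\Lambda$ by Proposition 1, applied to the vectors $q^l=q(l^4)$, $l=1,\dots,N$.

**Proposition 5.** *For a one-parameter family $F$, the procedure gives a list system with $t^L(p)\le e\,t^*(p)+C_0$ for all $p\in F$, where $C_0=150^4/3$.*

*Proof.* Let $T=\beta(u)$. The first $r\ge0$ with $\theta+r\ge u$ satisfies $\theta+r<u+1$, and $X(\beta(\theta+r))$ covers all rows for the vector $q(T)$. By (4), every column $j$ satisfies

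$$\mathbb E\sum_i x^\Lambda_{ij}(q(T))\le\int_0^1\sum_{r:\,\theta+r<u+1}\beta(\theta+r)\,d\theta=\int_0^{u+1}\beta(v)\,dv.$$

The last integral equals

$$eT-\Big(\tfrac43e^{3/4}-e\Big)M^4e^{3u/4}+\tfrac13M^4.$$

Here $\frac43e^{3/4}-e>0.1$. Also $M^4e^{3u/4}\ge MT^{3/4}$, because $T\le M^4e^u$. So the expectation is at most $eT-15T^{3/4}+C_0$.

Let $p\in F$ have $t=t^*(p)\ge1$, and choose $l$ with $(l-1)^4<t\le l^4$. Then $p\le q(l^4)$ and $l^4\le t+4l^3$. Proposition 1 gives

$$t^L(p)\le el^4-15l^3+C_0+4l^3\le et+(4e-11)l^3+C_0\le et+C_0.$$

If $t^*(p)=0$, then $p=0$ and $t^L(p)=0$. □

With several parameters, each group draws both on its own optimal solutions and on the common matrices of Proposition 4. Its own solutions are delayed by a fixed number of rounds.

**Ordering Procedure for $d\ge2$ Parameters**

*Step 0:* Put $z=\sqrt{d\log_2d}$ and $b=\lceil\log_2z\rceil$.

*Step 1: Separate solutions.* Extend the members of $F_c$ by zeros outside $G_c$. For each integer $s\ge0$, let $X^{c,s}$ be an optimal solution for the largest $q\in F_c\cup\{0\}$ with $t^*(q)\le2^s$. For $s<0$ put $X^{c,s}=0$.

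*Step 2: Merging.* Let $Y^r$ be the entrywise maximum of $H(2^r),X^{1,r-b},\dots,X^{d,r-b}$. Let $L$ be generated by $Y^0,Y^1,\dots$

**Proposition 6.** *For a $d$-parameter family $F$ with $d\ge2$, the procedure gives a list system with $t^L(p)\le20\sqrt{d\log_2d}\;t^*(p)$ for all $p\in F$.*

*Proof.* Let $t=t^*(p)\ge1$ and choose $s$ with $t\le2^s<2t$. Let $r_c$ be the first index for which $Y^{r_c}$ covers group $c$. Since $X^{c,s}$ covers this group, $r_c\le s+b$.

Let $n_r\le d$ be the number of groups with $r_c\ge r$. For $r\ge1$ these groups are not covered by $H(2^{r-1})$, so $n_r\le4dt/2^r$.

By (4), group $c$ uses only cells of the matrices $H(2^r)$ and $X^{c,r-b}$ with $r\le r_c$. Therefore

$$t^L(p)\le\sum_{r=0}^{s+b}2^r+\sum_{r=0}^{s+b}2^{r-b}n_r.$$

The first sum is less than $4t\,2^b$. In the second, the terms with $r\le s$ add up to less than $4dt/2^b$, and each of the other $b$ terms is at most $4dt/2^b$. We have $z\le2^b<2z$. Since $z\le d$, we also have $b+1\le\log_2d+2\le3\log_2d$. Hence

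$$t^L(p)\le4t\Big(2^b+\frac{d(b+1)}{2^b}\Big)\le4t\,(2z+3z).\qquad\square$$

The set of all requirement vectors is an $m$-parameter family whose groups are single rows. Such a group puts at most one unit in any column, and this gives better bounds.

**Proposition 7.** *(a) For every $t\ge1$ there is a list system with $t^L(p)\le\sqrt{2mt}+1$ for all requirement vectors $p$ with $t^*(p)\le t$.*

*(b) There is a list system with $t^L(p)\le5\sqrt{m\,t^*(p)}$ for all requirement vectors $p$.*

*Proof.* (a) Apply Proposition 3 with $d=m$, $\lambda=\sqrt{2t/m}$ and $g(z)=\max\{0,1-z/\lambda\}$. Let $R$ be the set of rows that use column $j$ in $x^L(p)$. Since $1\le g(z)+z/\lambda$, relations (6) and (7) give

$$|R|\le\sum_{i\in R}g(\sigma_{i,r_{ij}})+\frac1\lambda\sum_{i\in R}E_i(p)\le\frac{m\lambda}2+1+\frac t\lambda=\sqrt{2mt}+1.$$

(b) Let $L$ be generated by $H(1),H(2),H(4),\dots$ For $t=t^*(p)\ge1$, take a power of two $T$ with $\sqrt{mt}\le T<2\sqrt{mt}$. By (4), the rows covered by $H(T)$ put less than $2T$ in any column. There are at most $2mt/T$ other rows, and $2T+2mt/T\le5\sqrt{mt}$. □

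**Sharpness of the Bounds**

We first work with a continuous model. It has finitely many *resources* $v$ of sizes $n_v$ and *jobs* $h$ of volumes $w_h$, all positive rationals. Each job has a group $c(h)\in\{1,\dots,d\}$, a stage $s(h)\in\{1,\dots,S\}$, and a nonempty set of resources that it may use.

A *plan* $y$ divides each job among these resources in fractions $y_{hv}\ge0$ with $\sum_vy_{hv}=1$. In a *state* $\omega\in\{0,\dots,S\}^d$, the jobs with $s(h)\le\omega_{c(h)}$ are *active*. The *load* of $v$ is then $\sum_{h\text{ active}}w_hy_{hv}/n_v$.

Let $f^y(\omega)$ be the largest load, and put $f^*(\omega)=\min_yf^y(\omega)$. The *ratio* of a plan is the maximum of $f^y(\omega)/f^*(\omega)$ over the states with at least one active job.

**Proposition 8.** *Suppose that every plan of a continuous model with $d$ groups has ratio at least $\rho$. Let $0<\rho'<\rho$ and let $C$ be any constant. Then there are a 0-1 matrix $A$ and a uniform $d$-parameter family $F$ such that every list system has $t^L(p)>\rho'\,t^*(p)+C$ for some $p\in F$.*

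*Proof.* After multiplying by a common denominator, all sizes and volumes are integers. Choose an integer $B\ge2$ such that $\kappa=B/(B-1)$ satisfies $\kappa\rho'<\rho$, and let $W$ be a large integer. Put

$$Q=B^S,\qquad\delta_s=B^{S-s},\qquad k_0=1,\qquad k_s=k_{s-1}+\delta_s.$$

Note that $k_S-k_{s-1}\le\kappa\delta_s\le Q$ for $1\le s\le S$.

Replace resource $v$ by $Qn_v$ *shared* columns. Replace a job $h$ of stage $s$ by $Ww_hQ/\delta_s$ rows in group $c(h)$. Each of these rows admits all shared columns of the resources that $h$ may use. It also admits $k_{s-1}$ *private* columns, which no other row admits. To keep the groups nonempty, add to each a row with $k_S$ private columns. All rows have $a_i\ge k_S$, and we let $F$ be the uniform family with $K=k_S$. For a state $\omega$, define $p^\omega\in F$ by $p^\omega_i=k_{\omega_c}$ for $i\in G_c$.

We first bound $t^*(p^\omega)$. The added rows and the rows of inactive jobs need only their private columns. A row of an active job $h$ of stage $s$ needs at most $\kappa\delta_s\le Q$ further units. Divide them among the resources according to a plan optimal for $\omega$, and evenly within each resource. No cell receives more than 1, and no shared column receives more than $\kappa Wf^*(\omega)$. By (3),

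$$t^*(p^\omega)\le\kappa Wf^*(\omega)+1. \tag{9}$$

Now let $L$ be any list system. In each row of a job $h$ of stage $s$, mark the first $\delta_s$ shared columns of the list. This marks $Ww_hQ$ cells. Let $y_{hv}$ be the fraction of them that lie in the columns of $v$. Then $y$ is a plan. The marked cells have positions at most $k_s$, so they are all used when $h$ is active. Averaging over the columns of each resource gives

$$t^L(p^\omega)\ge Wf^y(\omega). \tag{10}$$

Take a state with $f^y(\omega)\ge\rho f^*(\omega)>0$. By (9) and (10),

$$t^L(p^\omega)-\rho'\,t^*(p^\omega)\ge W(\rho-\kappa\rho')f^*(\omega)-\rho'.$$

There are finitely many states, so one sufficiently large $W$ makes this exceed $C$ for all $L$. □

The first model uses nested sets of resources, as in [1].

**Proposition 9.** *For every $\rho'<e$ and every $C$ there are a 0-1 matrix and a uniform one-parameter family $F$ such that every list system has $t^L(p)>\rho'\,t^*(p)+C$ for some $p\in F$.*

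*Proof.* Let $k,N$ be positive integers and $\gamma=1+1/k$. Take resources $1,\dots,N$ with $n_v=\gamma^{-v}/(k+1)$ for $v<N$ and $n_N=\gamma^{-N}$. For $s=1,\dots,N$, take a job of volume 1 and stage $s$ that may use the resources $s,\dots,N$. Their total size is $\gamma^{-s}$. The max-flow min-cut theorem gives

$$f^*(v)=\max_{1\le s\le v}\,(v-s+1)\gamma^s\le(k+1)\gamma^{v-k},$$

since $r\gamma^{1-r}$ attains its maximum over the positive integers at $r=k+1$.

Consider a plan of ratio $\rho$. All jobs that may use resource $v$ are active in state $v$. So the whole volume placed on $v$ is at most $\rho(k+1)\gamma^{v-k}n_v$. Summing over $v$, we obtain $N\le\rho\gamma^{-k}(N+k)$, that is,

$$\rho\ge\Big(1+\frac1k\Big)^k\frac N{N+k}.$$

The right-hand side can be made arbitrarily close to $e$, and Proposition 8 applies. □

**Proposition 10.** *For every $d\ge2$ and every $C$ there are a 0-1 matrix and a uniform $d$-parameter family $F$ such that every list system has*

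$$t^L(p)>\tfrac1{40}\sqrt{d\log_2d}\;t^*(p)+C\qquad\text{for some } p\in F.$$

*Proof.* For $d\le3$ the factor is less than 1, so Proposition 8 applies to any model with a job. Let $d\ge4$, and let $N$ be the largest integer with $N4^N\le d$.

Take $3N-1$ copies $U_2,\dots,U_{2N}$ and $V_1,\dots,V_N$ of the interval $[0,1)$. Cut each copy into $4^N$ equal intervals. These are the resources. In a copy with index $u$ the resources have equal sizes, with sum $2^{N-u}$.

There is one group for each triple $(l,I,J)$, where $1\le l\le N$ and $I,J\subseteq[0,1)$ are dyadic intervals of lengths $2^{l-N}$ and $2^{-l-N}$. This makes $N4^N$ groups, and any remaining groups have no jobs.

At each stage $s=1,\dots,N$, the group $(l,I,J)$ has one job of volume 1. It may use the part $I$ of $U_{s+l}$ and the part $J$ of $V_s$. Spread evenly on the former it produces load $2^s$, and on the latter load $2^{s+l}$.

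We claim that, for each resource $v$ of a copy with index $u$, there is a state $\omega$ with $f^*(\omega)\le2^{u+1}$ in which all jobs that may use $v$ are active.

*Case A: $v$ lies in $V_u$.* Put the groups with $J\supseteq v$ at stage $u$, and the others at stage 0. All jobs that may use $v$ are then active. Spread every job evenly on its part of a $U$-copy. For fixed $l$, the groups with active jobs have the same $J$, and hence disjoint intervals $I$. So a resource of $U_{u'}$ receives at most one job for each $l$. That job has stage $u'-l\le u$ and produces load $2^{u'-l}$. These loads are distinct powers of two not exceeding $2^u$, so their sum is less than $2^{u+1}$.

*Case B: $v$ lies in $U_u$.* Put each group with $I\supseteq v$ and $1\le u-l\le N$ at stage $u-l$, and the others at stage 0. Again all jobs that may use $v$ are active. Spread every job evenly on its part of a $V$-copy. For fixed $l$, the groups with active jobs have disjoint intervals $J$. So a resource of $V_s$ receives at most one job for each $l$, and only if $s+l\le u$. The loads $2^{s+l}$ have sum less than $2^{u+1}$.

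This proves the claim. A plan of ratio $\rho$ therefore places a volume of at most $\rho\,2^{u+1}2^{N-u}=\rho\,2^{N+1}$ on each copy. The total volume is $N^24^N$, whence $\rho\ge N2^N/6$.

By the choice of $N$, we have $d<(N+1)4^{N+1}\le8N4^N$, and so $\log_2d<5N$. Thus $d\log_2d<40N^24^N$, and every plan has ratio at least $\sqrt{d\log_2d}/38$. Proposition 8 completes the proof. □

It remains to examine the constant in Proposition 7(a).

**Proposition 11.** *Let $0<\eta<1/5$, and let $t\ge\eta^{-4}$ and $m\ge2t$ be integers. There is a 0-1 matrix with $m$ rows such that, for every list system, some requirement vector satisfies $t^*(p)\le t$ and $t^L(p)\ge(1-5\eta)\sqrt{2mt}$.*

*Proof.* Put $D=\lfloor(1-3\eta)\sqrt{2mt}\rfloor$, so that $2\le D\le m-1$. The columns are all $D$-element sets $J$ of rows, and row $i$ admits $J$ when $i\in J$. Each row admits $a=\binom{m-1}{D-1}\ge m-1\ge\eta^{-4}$ columns.

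Fix a list system. Give a cell in position $r$ the weight $r/a$, increased by $1/\eta$ if $r/a>1-\eta^2$. The mean weight of the admissible cells is at most

$$\frac12+\frac1{2a}+\frac1\eta\Big(\eta^2+\frac1a\Big)\le\frac12+2\eta.$$

Hence some column $J_0$ has total weight at most $(\frac12+2\eta)D\le D$.

Let $R$ consist of the rows $i\in J_0$ with $r_{iJ_0}/a\le1-\eta^2$. Put $p_i=r_{iJ_0}$ for $i\in R$ and $p_i=0$ otherwise, and write $z_i=p_i/a$. Then

$$|R|\ge(1-\eta)D,\qquad\sum_iz_i\le\big(\tfrac12+2\eta\big)D.$$

All rows of $R$ use $J_0$ in $x^L(p)$. Since $D\ge(1-4\eta)\sqrt{2mt}$, we get $t^L(p)\ge(1-5\eta)\sqrt{2mt}$.

To bound $t^*(p)$, put $Z(J)=\sum_{i\in J}z_i$ and call $J$ *good* if $Z(J)\le(1-\eta^2)t$. Fix $i\in R$ and choose $J$ uniformly among the columns containing $i$. The variable $Z(J)-z_i$ has mean

$$\mu\le\frac Dm\Big(\frac12+2\eta\Big)D\le(1+4\eta)(1-3\eta)^2\,t\le(1-2\eta)t.$$

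Its variance is at most $\mu\le t$, because the events $i'\in J$ for $i'\ne i$ are pairwise negatively correlated and $0\le z_{i'}\le1$. If $J$ is not good, this variable exceeds its mean by at least $(2\eta-\eta^2)t-1\ge\eta t$. By Chebyshev's inequality, this has probability at most $1/(\eta^2t)\le\eta^2$.

So row $i$ admits at least $(1-\eta^2)a$ good columns. Spread $p_i$ evenly over them. Each of its cells receives at most $z_i/(1-\eta^2)\le1$, and each good column receives at most $Z(J)/(1-\eta^2)\le t$. By (3), $t^*(p)\le t$. □

**Illustrative example.** In the $5\times5$ instance of [4], rows 1, 3, 5 admit columns 2, 4, and rows 2, 4 admit columns 1, 3, 5. Give the five rows the lists

$$(2,4),\qquad(1,3,5),\qquad(2,4),\qquad(5,3,1),\qquad(4,2).$$

| $p$ | column sums of $x^L(p)$ | $t^L(p)$ | $t^*(p)$ |
|---|---|---|---|
| $(1,1,1,1,1)$ | $(1,2,0,1,1)$ | 2 | 2 |
| $(1,2,1,2,1)$ | $(1,2,2,1,1)$ | 2 | 2 |
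| $(2,2,2,2,2)$ | $(1,3,2,3,1)$ | 3 | 3 |

These lists are optimal along the whole chain, whereas filling from left to right gives the value 3 on all three vectors. No list system is optimal for every $p$. Indeed, two of the rows 1, 3, 5 must have the same first column. If the third has requirement 2 and all other rows have requirement 1, then $t^L(p)=3$ and $t^*(p)=2$.

**Remark 1.** *In [4] the requirements are positive, as they are in Propositions 9 and 10. Proposition 11 also holds for positive requirements. Give every row a private column, choose $p$ as above from the lists with these columns deleted, and then add 1 to every $p_i$.*

**Remark 2.** *The constant $C_0$ has not been optimized, and Proposition 5 improves on the factor 4 of deterministic bidding only when $t^*(p)$ is large. We do not know whether the additive term can be removed. We also do not know the best constant in Proposition 7(a) when $t$ is fixed and $m\to\infty$.*

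**Remark 3.** *Propositions 6 and 7 rest on a fixed point theorem, and no running time is claimed for them. It would be of interest to compute the lists of Proposition 7(a) in strongly polynomial time.*
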